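\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tT}{\widetilde T}
\newcommand{\hT}{\widehat T}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\begin{document}

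\title[Betting under Private Information]{Betting under Private Information:\\ A No-Trade Theorem for Probability Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly when the no-trade theorem survives probability weighting in an economy that starts from full insurance. Finitely many Rank-Dependent Utility agents share a prior and weight their Bayesian posteriors. Utilities are strictly concave and differentiable, and weighting functions are continuous and strictly increasing but otherwise arbitrary. We prove that no nonzero bet is acceptable to all agents, under any information structure, if and only if an explicit inequality holds for some exponent $r>0$. Each agent enters this inequality through an $L^r$ loss-to-gain ratio, which we compute from envelopes of her weighting function. Every exponent is needed for some economy. If the inequality fails for all $r$, then under some finite information structure it is common knowledge that everyone strictly gains from a (possibly small) bet. For instance, two identical inverse S-shaped Tversky--Kahneman agents never bet when uninformed, yet they bet under suitable private information at any proportional tax on winnings below 100\%. We also find the smallest tax that restores no trade, the exact trade-off between weighting and disagreement in priors for two agents, and an economy in which nudging everyone toward expected utility creates speculation.
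\end{abstract}

\thanks{\textit{Key Words and Phrases:} No-Trade Theorem, Betting, Common Prior, Private Information, Rank-Dependent Utility, Probability Weighting.}
\thanks{\textit{JEL Classification:} D81, D82, D86.}

\maketitle

\section{Introduction}

Why do people bet with one another? Risk-averse Expected-Utility (EU) agents who hold riskless positions and share a prior have no reason to do so. This is true before any information arrives \citep{BCGT00,RSS08}. The no-trade theorem of \cite{MS82} and \cite{SG83}, which builds on \cite{Aumann76}, says that it remains true afterwards. Private signals give the agents different posteriors, but it can never be common knowledge that all of them gain from a bet.

\cite{BBG24,BBG26} ask what becomes of the first statement under the Rank-Dependent Utility (RDU) model of \cite{Quiggin82}. The earlier paper solves the case of two RDU agents. The later one places a single RDU agent among EU agents and describes the welfare-maximizing bets through a convex envelope. It also reads probability weighting as a substitute for heterogeneous beliefs, and studies a planner who pushes the weighting function toward linearity. Risk sharing in larger groups that are not risk averse is studied by \cite{LLWW26} and \cite{GRW26}. In all of this work the agents have the same information.

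Much less is known about the second statement. It can fail once the sure-thing principle is dropped \citep{DMW90,Halevy04}, and \cite{RW90} give abstract sufficient conditions for it. For a given information structure, exact conditions are available for multiple-prior agents \citep{KU09} and for ranking functions \citep{Schipper26}. The multiple-prior results rely on convex preferences. They therefore leave out the inverse S-shaped weighting functions found in experiments. To our knowledge, it has not been determined for which weighting functions the no-trade theorem holds.

An example shows that the answer differs from the one under symmetric information. Two agents have the weighting function $T(p)=\sqrt p/(\sqrt p+\sqrt{1-p})$, and stakes are small enough for utility to be nearly linear. Since $T(p)+T(1-p)=1$, the two never bet when they have the same information. Now let the seller of a lottery ticket privately observe a fair coin. After heads, the ticket pays $3$ with probability $1/5$. After tails, it pays $8$ with probability $1/50$. In both cases the seller values it at $3T(1/5)=8T(1/50)=1$. The buyer, who does not see the coin, values it at $3T(0.11)+5T(0.01)\approx1.24$. Both valuations are common knowledge, and both agents strictly gain from trading at the price $1.1$.

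This paper characterizes the economies in which no such trade exists. We consider $n\ge2$ RDU agents who start from riskless positions, share a prior, and apply their weighting functions to their Bayesian posteriors. Utilities are strictly concave and differentiable. Weighting functions are continuous and strictly increasing, may differ across agents, and may have any shape. For $r>0$, let $K_i(r)$ be the supremum of the loss-to-gain ratio $\|Y^-\|_r/\|Y^+\|_r$ over the gambles $Y$ whose weighted mean is positive for agent $i$. Our main result, Theorem \ref{ThMain}, states that there is no trade under any information structure if and only if either
\begin{equation}\label{EqIntro}
\sum_{i=1}^n\frac{K_i(r)^m}{1+K_i(r)^m}\le1\quad\text{for some }r\neq1,\qquad m:=\frac{r}{|r-1|},
\end{equation}
with all $K_i(r)$ finite, or $K_i(1)K_j(1)\le1$ for all $i\ne j$. Proposition \ref{PropK} gives a formula for $K_i(r)$. Neither utilities nor wealth levels play a role.

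Powers appear in the answer although none appears in the model. The reason is that, whenever trade is impossible, this can be shown by the classical argument applied to fictitious EU agents who accept every gamble that the true agents accept. We prove that the fictitious utilities can always be taken to be power functions of gains and losses, with one exponent for the whole economy. Every exponent in $(0,\infty)$ is the only one that works for some economy.

The criterion has strong implications for the usual parametric families. If even one agent has an inverse S-shaped weighting function of the form proposed by \cite{TK92}, \cite{Prelec98}, or \cite{GE87}, then some information structure generates trade, however pessimistic the other agents are. An inverse S shape is not enough in itself: we exhibit inverse S-shaped agents who never trade, because they overweight rare losses to a higher order than rare gains. For two agents we also allow different priors. Disagreement and weighting then enter the criterion as factors of one product, which gives an exact form to the substitution suggested by \cite{BBG26}.

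We then turn to policy. The theorem yields the smallest proportional tax on winnings that rules out speculation, and for the three families above no rate below 100\% is enough. We also revisit the nudge of \cite{BBG26}. When agents are uninformed, moving all weighting functions toward linearity by a common fraction never creates betting. With private information, it can do so.

Several ingredients come from elsewhere. That information replaces an acceptance set by its convex hull is the geometry of Bayesian persuasion \citep{KG11}, developed for a single non-EU receiver by \cite{AIL22}; see \cite{Weber06} for the analogous fact about risk measures. Separation arguments for no trade go back to \cite{Morris94} and \cite{Samet98}. Bounding a non-EU preference by EU preferences is the idea behind cautious expected utility \citep{CDO15}. Scale invariance is known to force power functions for shortfall risk measures \citep{BB15}. There the utility is pinned down by the preference, whereas here it is not, and we select one by a common-eigenvector argument in the tradition of \cite{KR48}. The inequalities behind the formula for $K_i(r)$ are classical in the theory of Lorentz spaces \citep{Halperin53,Sawyer90}.

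Section \ref{SecSetting} describes the economy, and Section \ref{SecMain} characterizes the absence of trade. Section \ref{SecCS} applies the criterion to classes of weighting functions and to heterogeneous priors. Section \ref{SecPolicy} studies taxes and nudges, and Section \ref{SecConc} concludes. The proofs are collected in the Appendix.

\section{The Economy}\label{SecSetting}

\subsection{Preferences}
Fix a nonatomic probability space $(\Omega,\cF,\p)$. A \emph{weighting function} is a continuous, strictly increasing map $T$ of $[0,1]$ onto itself. Its conjugate is $\tT(p):=1-T(1-p)$. For bounded random variables $Z\ge0$ and $Y$, set
\[
\Lambda_T(Z):=\int_0^\infty T\big(\p(Z>y)\big)\dd y,
\qquad
V_T(Y):=\Lambda_T(Y^+)-\Lambda_{\tT}(Y^-).
\]
Thus $V_T$ is the Choquet integral with respect to $T\circ\p$. It depends only on the law of $Y$, is positively homogeneous, satisfies $V_T(Y+c)=V_T(Y)+c$, and is $1$-Lipschitz for the supremum norm. It is also strictly monotone: if $Y\le Y'$ and $\p(Y<Y')>0$, then $V_T(Y)<V_T(Y')$.

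There are $n\ge2$ agents. Agent $i$ has a weighting function $T_i$ and evaluates consumption $X$ by $V_{T_i}(u_i(X))$. She is an EU agent if $T_i$ is the identity.

\begin{assumption}
Each $u_i:\R\to\R$ is increasing, strictly concave, and differentiable. The initial consumption of agent $i$ is a constant $c_i$.
\end{assumption}

\subsection{Bets and Information}
A \emph{bet} is a vector $\mathbf Y=(Y_1,\dots,Y_n)$ of bounded random variables with $\sum_iY_i=0$. A random variable or vector is \emph{simple} if it takes finitely many values.

To avoid repeating arguments, we include two features that are used later. First, winnings may be taxed at a rate $\tau\in[0,1)$, with no rebate to the traders, so that a payoff $y$ leaves the agent with
\[
h(y):=(1-\tau)y^+-y^-.
\]
Second, agent $i$ may have her own prior $\p_i$, equivalent to $\p$. Sections \ref{SecMix} and \ref{SecShadow} allow both features. \emph{Everywhere else, $\tau=0$ and $\p_i=\p$ unless we say otherwise.}

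The utility to agent $i$ of a payoff with law $\mu$ is
\[
W_i(\mu):=V_{T_i}\big(u_i(c_i+h(Y))\big),\qquad\text{where }Y\sim\mu .
\]
An \emph{information structure} is a list $(\cG_1,\dots,\cG_n)$ of sub-$\sigma$-algebras of $\cF$. The \emph{interim utility} of agent $i$ from a bet is $W_i$ evaluated at the conditional law of $Y_i$ given $\cG_i$, computed under her prior. In other words, she updates by Bayes' rule and then weights the updated probabilities.

\begin{definition}
A bet is \emph{acceptable} under an information structure if the interim utility of each agent $i$ is at least $u_i(c_i)$, a.s. The economy has the \emph{no-trade property} if, under every information structure, the only acceptable bet is $\mathbf Y=0$.

A \emph{speculative trade} is a simple bet, together with an information structure generated by finite partitions, such that the interim utility of each agent $i$ is a constant strictly greater than $u_i(c_i)$.
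\end{definition}

If acceptance is common knowledge only on an event $E\in\bigcap_i\cG_i$, then $\mathbf Y\mathbf 1_E$ is acceptable. Hence the no-trade property is the usual conclusion of the no-trade theorem. A speculative trade violates it in a strong way. Everyone strictly gains after every signal, and nobody would learn anything if the others announced their valuations.

\section{Betting and Information}\label{SecMain}

\subsection{Information as Mixing}\label{SecMix}
Let $\cA_i$ be the set of finitely supported laws $\mu$ on $\R$ such that $V_{T_i}(h(Y))>0$ when $Y\sim\mu$. Agent $i$ accepts any such gamble once it is scaled down enough. For an EU agent, $\cA_i$ is closed under mixtures. For an RDU agent it need not be, and a private signal can exploit this.

\begin{lemma}\label{LemMix}
Let $\mathbf Y$ be a simple random vector with $\sum_iY_i\le0$. Suppose that, for each $i$, the law of $Y_i$ under $\p_i$ is a mixture of $k_i$ laws in $\cA_i$. Then there is a speculative trade in which the partition of agent $i$ has at most $k_i$ cells.
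\end{lemma}

\subsection{Shadow Utilities}\label{SecShadow}
We now describe the fictitious EU agents mentioned in the Introduction.

\begin{definition}
\emph{Shadow utilities of exponent} $r>0$ are functions
\[
\phi_i(x)=a_i(x^+)^r-b_i(x^-)^r,\qquad a_i,b_i>0,\quad i=1,\dots,n,
\]
such that
\begin{align}
\int\phi_i\dd\mu&\ge0&&\text{for all $i$ and all }\mu\in\cA_i,\label{S1}\\
\sum_{i=1}^n\p_i(A)\,\phi_i(x_i)&\le0&&\text{for all $A\in\cF$ and all $x\in\R^n$ with }\textstyle\sum_ix_i\le0.\label{S2}
\end{align}
\end{definition}

Under a common prior, \eqref{S2} says that no transfer of money raises the sum of the shadow utilities. These utilities are not concave unless $r=1$. The second part of the next lemma is the main step of the paper.

\begin{lemma}\label{LemShadow}
\
\begin{enumerate}
\item If shadow utilities of some exponent exist, then the economy has the no-trade property.
\item If there is no speculative trade, then shadow utilities of some exponent exist.
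\end{enumerate}
\end{lemma}

To prove the second part, we first drop the requirement that the $\phi_i$ be powers, and find a nonzero solution of \eqref{S1}--\eqref{S2} by separation. Condition \eqref{S1} bounds the disutility of a loss by the utility of a gain to the same agent. Condition \eqref{S2} bounds the utility of a gain by the disutility of a loss to another agent. Together, they make the set of normalized solutions compact. Changes in the unit of money act on this set and commute, so they have a common fixed point. This fixed point consists of power functions.

\subsection{Loss-to-Gain Ratios}
For $r>0$, write $\|Z\|_r:=(E|Z|^r)^{1/r}$, and define
\begin{equation}\label{EqK}
K_T(r):=\sup\left\{\frac{\|Y^-\|_r}{\|Y^+\|_r}:\ Y\text{ bounded},\ V_T(Y)>0\right\}\in(0,\infty].
\end{equation}
By uniform approximation, the supremum is the same over simple $Y$. We write $K_i:=K_{T_i}$. For $r\ne1$, we always write $m:=r/|r-1|$.

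Let $\hT_p$ be the concave envelope of the restriction of $T$ to $[0,p]$, and let $\delta_q$ be the convex envelope of the restriction of $\tT$ to $[0,q]$. The function $\delta_1$ is the envelope that describes efficient bets in \cite{BBG26}.

\begin{proposition}\label{PropK}
For every weighting function $T$,
\[
K_T(r)=
\begin{cases}
\displaystyle\sup_{0<p<1}\ \frac{(1-p)^{1/r}}{\tT(1-p)}\left(\int_0^p\hT_p'(t)^m\dd t\right)^{1/m}&\text{if }r>1,\\[14pt]
\displaystyle\sup_{p,q>0,\ p+q\le1}\ \frac{T(p)}{p}\cdot\frac{q}{\tT(q)}&\text{if }r=1,\\[14pt]
\displaystyle\sup_{0<p<1}\ \frac{T(p)}{p^{1/r}}\left(\int_0^{1-p}\delta_{1-p}'(t)^{-m}\dd t\right)^{1/m}&\text{if }r<1.
\end{cases}
\]
\end{proposition}

\subsection{Characterization of the No-Trade Property}
We combine the individual ratios into an index for the economy. Set $\Gamma(r):=\infty$ if some $K_i(r)$ is infinite. Otherwise, for $r\ne1$, let $\Gamma(r)$ be the unique positive solution of
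\begin{equation}\label{EqGamma}
\sum_{i=1}^n\frac{K_i(r)^m}{K_i(r)^m+\Gamma(r)^m}=1,
\end{equation}
and let $\Gamma(1):=\max_{i\ne j}\sqrt{K_i(1)K_j(1)}$. Finally, let $\Gamma^*:=\inf_{r>0}\Gamma(r)$.

\begin{lemma}\label{LemAgg}
Under a common prior and a tax rate $\tau\in[0,1)$, shadow utilities of exponent $r$ exist if and only if $(1-\tau)\Gamma(r)\le1$.
\end{lemma}

Lemmas \ref{LemShadow} and \ref{LemAgg} lead to our main result.

\begin{theorem}\label{ThMain}
Suppose that the agents share a prior, and let $\tau\in[0,1)$. The following are equivalent.
\begin{enumerate}
\item The economy has the no-trade property.
\item There is no speculative trade.
\item $(1-\tau)\,\Gamma(r)\le1$ for some $r\in(0,\infty)$.
\item $(1-\tau)\,\Gamma^*\le1$.
\end{enumerate}
\end{theorem}

For $\tau=0$, condition (3) is the criterion stated in the Introduction. Solving \eqref{EqGamma} in two special cases gives the following.

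\begin{corollary}\label{CorSpecial}
\
\begin{enumerate}
\item Two agents have the no-trade property if and only if $K_1(r)K_2(r)\le1$ for some $r>0$.
\item A group of $n$ agents with a common weighting function $T$ has the no-trade property if and only if $(n-1)^{|1-1/r|}K_T(r)\le1$ for some $r>0$.
\end{enumerate}
\end{corollary}

An EU agent has $K_i(1)=1$, so the classical theorem is the case $r=1$ with linear shadow utilities. The next section examines when other exponents can be used.

\section{Comparative Statics of Speculation}\label{SecCS}

As a benchmark, suppose that nobody has any information. Then no nonzero bet is acceptable if and only if
\begin{equation}\label{EqSym}
\sum_{i=1}^nV_{T_i}(Y_i)\le0\quad\text{for every bet }\mathbf Y.
\end{equation}
For $n=2$, this reduces to the condition of \cite{BBG24}, namely $T_1(p)+T_2(1-p)\le1$ for all $p$. Both facts are verified in Appendix \ref{AppB}.

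\subsection{Rare Gains and Rare Losses}
For small $p$, the weight of a rare gain is $T(p)$ and the weight of a rare loss is $\tT(p)$. Their orders of magnitude restrict the exponents that can be used.

\begin{lemma}\label{LemTail}
Let $T$ be a weighting function and $r>0$.
\begin{enumerate}
\item If $\int_1^\infty T(y^{-r})\dd y<\infty$ and $\int_0^1\tT(t)^{-r}\dd t<\infty$, then $K_T(r)<\infty$.
\item If $K_T(r)<\infty$, then $T(p)=O(p^{1/r})$ and $p^{1/r}=O(\tT(p))$ as $p\to0$. The first $O$ can be replaced by $o$ if $r>1$, and the second if $r<1$.
\end{enumerate}
\end{lemma}

Call $T$ \emph{balanced} if $\limsup_{p\to0}T(p)/\tT(p)>0$, so that the weight of rare gains is not negligible next to that of rare losses. One balanced agent forces $r=1$ on the whole economy.

\begin{corollary}\label{CorBal}
Suppose that $T_1$ is balanced. Then $\Gamma^*=\Gamma(1)$, and the no-trade property holds if and only if $K_i(1)K_j(1)\le1$ for all $i\neq j$. In particular:
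\begin{enumerate}
\item If agent $1$ is an EU agent, or if all agents have the weighting function $T_1$, then the no-trade property holds if and only if $T_i(p)\le p$ for all $i$ and $p$.
\item If $\limsup_{p\to0}T_1(p)/p=\infty$, then a speculative trade exists at every tax rate $\tau<1$, whatever the weighting functions of the other agents.
\end{enumerate}
\end{corollary}

Without information, an agent who overweights a probability $p$ needs a counterparty whose weight on $1-p$ is large enough. Private information removes this link between the two probabilities. In an economy with a balanced agent, two agents who each overweight \emph{some} probability can be made to bet.

\subsection{Examples}

\begin{example}[Standard inverse S-shaped families]\label{ExTK}
The weighting functions of \cite{TK92}, \cite{GE87}, and \cite{Prelec98} are, respectively,
\[
\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},\qquad
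\frac{\eta p^\gamma}{\eta p^\gamma+(1-p)^\gamma},\qquad
\exp\big(-(-\ln p)^\gamma\big).
\]
Here $\eta>0$ and $0<\gamma<1$, with $\gamma>0.28$ in the first case to ensure monotonicity. As $p\to0$, the ratio $T(p)/\tT(p)$ tends to $\gamma$, $\eta^2$, and $\infty$, respectively, and $T(p)/p\to\infty$. Hence Corollary \ref{CorBal}(2) applies to all three. By contrast, the first function satisfies
\[
T(p)+T(1-p)=(p^\gamma+(1-p)^\gamma)^{1-1/\gamma}\le1,
\]
so two identical Tversky--Kahneman agents never bet when uninformed.
\end{example}

\begin{example}[Hurwicz weighting]\label{ExHEU}
\cite{BBG26} also use a family from \cite{BGY23}, which can be written as
\[
T=\gamma R+(1-\gamma)\widetilde R,\qquad R(p)=\frac{\theta p}{1-p+\theta p},\qquad\theta=\frac{1-\kappa}{1+\kappa}.
\]
Take $\gamma\in[0,1]$ and $\kappa\in(0,1)$. Since $\tT-T=(2\gamma-1)(\widetilde R-R)$, two uninformed agents with this function refrain from betting if and only if $\gamma\ge1/2$. The function $T$ is balanced, and
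\[
T(p)-p=(1-\theta)\,p(1-p)\left[\frac{1-\gamma}{p+\theta(1-p)}-\frac{\gamma}{1-p+\theta p}\right],
\]
where the bracket decreases in $p$. By Corollary \ref{CorBal}(1), the no-trade property holds if and only if $\gamma\ge(1+\kappa)/2$.
\end{example}

\begin{example}[Inverse S-shaped agents who never trade]\label{ExImmune}
Let
\[
T(p)=\tfrac15\,p^{3/4}+\tfrac45\big(1-(1-p)^{1/4}\big).
\]
This function is inverse S-shaped and $T(p)/p\to\infty$ as $p\to0$. Thus $K_T(1)=\infty$: the agent accepts some gambles whose expected loss is an arbitrarily large multiple of their expected gain. However, $K_T(2)<2/3$, as shown in Appendix \ref{AppB}. Since $\sqrt2\cdot\frac23<1$, an economy of two or three such agents has the no-trade property.
\end{example}

\subsection{The Role of the Exponent}
When the tails are powers, we can say exactly whether some tax restores the no-trade property. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$ near $0$.

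\begin{corollary}\label{CorPower}
Suppose that $T_i(p)\asymp p^{\alpha_i}$ and $\tT_i(p)\asymp p^{\beta_i}$ for each $i$, where $\alpha_i,\beta_i>0$. Then $\Gamma^*<\infty$ if and only if
\[
\max_i\beta_i<\min_i\alpha_i\qquad\text{or}\qquad\max_i\beta_i=\min_i\alpha_i=1.
\]
\end{corollary}

The next result shows that no exponent can be left out of Theorem \ref{ThMain}.

\begin{proposition}\label{PropEvery}
For every $r>0$ and $n\ge2$, there is a weighting function $T$ such that $n$ agents who share $T$ have the no-trade property, while $\Gamma(\rho)=\infty$ for all $\rho\ne r$.
\end{proposition}

\subsection{Heterogeneous Priors}
For two agents with equivalent priors, we measure disagreement by
\[
D:=\frac{\esssup\ \mathrm d\p_1/\mathrm d\p_2}{\essinf\ \mathrm d\p_1/\mathrm d\p_2}\in[1,\infty].
\]

\begin{proposition}\label{PropHet}
Two agents with priors $\p_1$ and $\p_2$ have the no-trade property if and only if
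\[
K_1(r)\,K_2(r)\,D^{1/r}\le1\quad\text{for some }r>0.
\]
Otherwise, a speculative trade exists.
\end{proposition}

For EU agents the condition reads $D=1$, that is, $\p_1=\p_2$. If one agent is balanced, it reads $K_1(1)K_2(1)D\le1$. In that case, multiplying an agent's loss-to-gain ratio by some factor has the same effect on the existence of trade as multiplying disagreement by that factor.

\section{Taxing and Nudging the RDU Agents}\label{SecPolicy}

We return to a common prior. Consider a planner who regards these bets as mistakes, but who cannot observe or control what the agents know.

\subsection{Taxing Winnings}
By Theorem \ref{ThMain}, if $\Gamma^*<\infty$, then the smallest tax rate that gives the no-trade property is
\[
\tau^*=1-\frac1{\max\{\Gamma^*,1\}}.
\]
If $\Gamma^*=\infty$, no rate below one does so. The tax puts a kink in each utility at the initial consumption. The same conclusions therefore apply to a common coefficient of loss aversion $1/(1-\tau)$, modeled in this way.

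A higher tax does force speculation to use richer information. The next result gives the order of this trade-off for two agents. It covers Tversky--Kahneman and Goldstein--Einhorn agents with a common $\gamma$.

\begin{proposition}\label{PropSignals}
Let $n=2$, $\gamma\in(0,1)$, and $\tau\in[0,1)$. Suppose that $T_i(p)$ and $\tT_i(p)$ lie between $C^{-1}p^\gamma$ and $Cp^\gamma$, for all $p$ and $i$. Let $k$ be a positive integer.
\begin{enumerate}
\item If $1-\tau\le C^{-2}k^{\gamma-1}$, then no nonzero bet is acceptable under partitions with at most $k$ cells each.
\item If $1-\tau>C^{2}k^{\gamma-1}$, then there is a speculative trade with at most $k$ cells in each partition.
\end{enumerate}
\end{proposition}

The trade in the second part is explicit. There are $k$ stakes of very different sizes. Each agent is told which stake she might lose, and her signal leaves her chance of winning each stake unchanged. She thus overweights $k$ rare gains against a single rare loss.

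\subsection{Nudging}
Following \cite{BBG26}, we model education as a move toward linear weighting. We apply it to all agents at a common intensity $f\in[0,1]$:
\[
T_i^f(p):=(1-f)\,T_i(p)+f\,p.
\]
Let $\Gamma^*_f$ be the index of the nudged economy.

\begin{proposition}\label{PropNudge}
\
\begin{enumerate}
\item If uninformed agents accept no nonzero bet at $f=0$, then they accept none at any $f\in[0,1]$.
\item Suppose that $\liminf_{p\to0}T_1(p)/p^\gamma>0$ for some $\gamma\in(0,1)$. Then, for $0<f<1$,
\[
\Gamma_f^*\ \ge\ \tfrac12\,f^{3/2}\,(1-f)^{-(1-\gamma)/2}.
\]
Hence, at any given tax rate $\tau<1$, a speculative trade exists for all $f<1$ close enough to $1$.
\end{enumerate}
\end{proposition}

The agents of Example \ref{ExImmune} satisfy the hypothesis of the second part. Left alone, they never trade, and if fully educated, they never trade either. Once they are almost fully educated, they can be made to trade at any given tax rate. What protected them was their strong aversion to selling long shots. Education removes most of that aversion, while their taste for buying sufficiently long shots remains.

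\section{Conclusion}\label{SecConc}

Starting from full insurance and a common prior, the validity of the no-trade theorem for RDU agents depends on a single number $\Gamma^*$, computed from their weighting functions. When the theorem holds, it can be proved with power shadow utilities of a common exponent. When it fails, it fails with finitely many signals and commonly known strict gains. The usual inverse S-shaped families of Example \ref{ExTK} fall in the second case at every tax rate below one.

Our analysis has three limits. It concerns the existence of trade, and the bets it produces may involve small stakes or small probabilities. It assumes that agents weight their posteriors, rather than commit to a plan made ex ante as in \cite{Machina89}. Finally, it starts from riskless positions. With aggregate risk, a bet also changes the ranking of the states in which an agent is already exposed, and our argument does not cover that case.

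\appendix

\section{Proofs for Section \ref{SecMain}}

We write $[x]$ for the point mass at $x$, and $E_i$ for expectation under $\p_i$. Two observations are used repeatedly. Let $Y$ be bounded, with law $\mu$, and let $\mu^\varepsilon$ be the law of $\varepsilon Y$.

\begin{enumerate}
\item[(F1)] \emph{If $V_{T_i}(h(Y))>0$, then $W_i(\mu^\varepsilon)>u_i(c_i)$ for all small $\varepsilon>0$.} Indeed, $u_i'(c_i)>0$, and $\big(u_i(c_i+h(\varepsilon Y))-u_i(c_i)\big)/\varepsilon$ converges uniformly to $u_i'(c_i)h(Y)$.
\item[(F2)] \emph{If $W_i(\mu)\ge u_i(c_i)$ and $\mu\ne[0]$, then $V_{T_i}(h(Y))>0$.} Indeed, $u_i(c_i+h(Y))-u_i(c_i)\le u_i'(c_i)h(Y)$, with strict inequality where $Y\ne0$, and $V_{T_i}$ is strictly monotone.
\end{enumerate}

\medskip
\noindent\textbf{Proof of Lemma \ref{LemMix}:}
Fix $i$, and write the law of $Y_i$ under $\p_i$ as $\sum_s\pi_s\mu_s$, with $\pi_s>0$ and $\mu_s\in\cA_i$. Since $\p_i$ is nonatomic, each event $\{Y_i=y\}$ can be split into pieces of probabilities $\pi_s\mu_s(\{y\})$. Let the $s$-th cell of agent $i$ be the union of the $s$-th pieces. The conditional law of $Y_i$ on this cell is $\mu_s$. Do this for every $i$.

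Next, replace $Y_1$ by $Y_1-\sum_jY_j\ge Y_1$, keeping the partitions. This produces a bet, and by monotonicity all conditional laws remain in the sets $\cA_i$. By (F1), after multiplying the bet by a small $\varepsilon>0$, every agent strictly gains on every cell.

It remains to make the interim utilities constant. Fix $i$, let $\mu=\sum_s\pi_s\mu_s$ now denote the decomposition for the rescaled bet, and put $v:=\min_sW_i(\mu_s)>u_i(c_i)$. If $W_i(\mu)\ge v$, give agent $i$ the trivial partition. Otherwise, note that $W_i$ is continuous on the laws carried by a fixed finite set. So there are $\theta_s\in(0,1]$ such that $\mu_s':=\mu+\theta_s(\mu_s-\mu)$ satisfies $W_i(\mu_s')=v$. With weights proportional to $\pi_s/\theta_s$, the laws $\mu_s'$ average to $\mu$. Rebuild the partition of agent $i$ from this mixture, as in the first paragraph.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{LemShadow}(1):}
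Let $Z$ be bounded, with law $\nu\ne[0]$, and suppose that $W_i(\nu)\ge u_i(c_i)$. By (F2), $V_{T_i}(h(Z))>0$. Take a simple $Z'$ with $Z-2\varepsilon\le Z'\le Z-\varepsilon$. For small $\varepsilon>0$, its law is in $\cA_i$. Since $\phi_i$ is strictly increasing, \eqref{S1} gives $\int\phi_i\dd\nu>E\phi_i(Z')\ge0$.

Now let $\mathbf Y$ be acceptable under some information structure. Applying the above to the conditional laws of $Y_i$ and integrating, we obtain $E_i\phi_i(Y_i)\ge0$, with equality only if $Y_i=0$ a.s. On the other hand, summing \eqref{S2} over the level sets of a simple vector $\mathbf Y'$ with $\sum_iY_i'\le0$ gives $\sum_iE_i\phi_i(Y_i')\le0$. Approximating $\mathbf Y$ uniformly from below yields $\sum_iE_i\phi_i(Y_i)\le0$. Hence $\mathbf Y=0$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{LemShadow}(2):}
We use the following immediate properties of each set $\cA_i$.
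\begin{enumerate}
\item[(A1)] It contains every finitely supported law on $[0,\infty)$ other than $[0]$.
\item[(A2)] It is invariant under multiplication of payoffs by a positive constant.
\item[(A3)] For each $x>0$, it contains $p[1]+(1-p)[-x]$ for all $p<1$ close enough to $1$.
\item[(A4)] For each $p\in(0,1)$, it contains $p[x]+(1-p)[-1]$ for all large $x$.
\end{enumerate}
For a set $S\subseteq\R$ with $S=-S$ and $0,1\in S$, let $\Phi(S)$ be the set of tuples $\phi=(\phi_1,\dots,\phi_n)$ of arbitrary functions $\phi_i:S\to\R$ such that $\phi_i(0)=0$, \eqref{S1} holds for laws carried by $S$, and \eqref{S2} holds for $x\in S^n$. This is a convex cone, closed under pointwise convergence. Put $N(\phi):=\sum_i\phi_i(1)$.

\smallskip
\noindent\emph{Step 1: A uniform bound.}
By (A3), for each $x>0$ there is $p_x\in(0,1)$ with $p_x[1]+(1-p_x)[-x]\in\bigcap_i\cA_i$. Put $C(x):=p_x/(1-p_x)$ and $C(0):=0$. If $\phi\in\Phi(S)$, $0<x\in S$, and $i\ne j$, then
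\begin{equation}\label{EqBound}
0\le\phi_i(x)\le-\phi_j(-x)\le C(x)\,\phi_j(1).
\end{equation}
The first and third inequalities follow from \eqref{S1}. The second is \eqref{S2}, with $A=\Omega$, for a transfer of $x$ from $j$ to $i$. Since $n\ge2$, it follows that
\[
|\phi_i(x)|\le C(|x|)\,N(\phi)\qquad\text{for all $i$ and all }x\in S.
\]
In particular, $N(\phi)>0$ unless $\phi=0$.

\smallskip
\noindent\emph{Step 2: If $S$ is finite, then $\Phi(S)\ne\{0\}$.}
Let $\mathcal M$ be the set of tuples $(\mu_1,\dots,\mu_n)$, where $\mu_i$ is the law of $Y_i$ under $\p_i$ and $\mathbf Y$ ranges over the $S^n$-valued random vectors with $\sum_iY_i\le0$. This set is convex. Indeed, take two such vectors $\mathbf Y,\mathbf Y'$ and $t\in(0,1)$. By Lyapunov's theorem, the range of a finite-dimensional nonatomic vector measure is convex \citep[Theorem 13.33]{AB06}. So each event $\{\mathbf Y=x,\mathbf Y'=x'\}$ has a subevent that carries the fraction $t$ of its probability under every $\p_i$. If $A$ is the union of these subevents, then $\mathbf Y\mathbf 1_A+\mathbf Y'\mathbf 1_{A^c}$ realizes the mixture.

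Let $\mathcal C_i$ be the convex hull of the laws in $\cA_i$ carried by $S$, and let $\mathcal C:=\prod_i\mathcal C_i$. Both $\mathcal M$ and $\mathcal C$ are nonempty. Since there is no speculative trade, Lemma \ref{LemMix} shows that they are disjoint. Disjoint nonempty convex sets in finite dimension can be properly separated \citep[Theorem 11.3]{Rock70}. Hence there are functions $\phi_i:S\to\R$, not all constant, with
\[
\sup_{\mathcal M}\ \sum_i\int\phi_i\dd\mu_i\ \le\ \sum_i\ \inf_{\mu\in\mathcal C_i}\int\phi_i\dd\mu .
\]
Add a constant to each $\phi_i$ so that each infimum is zero. Then $\phi\ne0$, \eqref{S1} holds, and $\sum_iE_i\phi_i(Y_i)\le0$ for every $\mathbf Y$ as above. By (A1), $(1-\varepsilon)[0]+\varepsilon[1]\in\mathcal C_i$, so $\phi_i(0)\ge0$. Taking $\mathbf Y=0$ then gives $\phi_i(0)=0$ for all $i$. Taking $\mathbf Y=x\mathbf 1_A$ gives \eqref{S2}. Thus $\phi\in\Phi(S)$.

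\smallskip
\noindent\emph{Step 3: The set $B:=\{\phi\in\Phi(\R):N(\phi)=1\}$ is nonempty, convex, and compact.}
Let $Q$ be the set of tuples of functions on $\R$ with $|\phi_i(x)|\le C(|x|)$ for all $i$ and $x$. By Tychonoff's theorem, $Q$ is compact for pointwise convergence. For finite $S$, the set
\[
B_S:=\{\phi\in Q:\ \phi|_S\in\Phi(S),\ N(\phi)=1\}
\]
is closed and convex. It is nonempty by Steps 1 and 2: normalize a nonzero element of $\Phi(S)$ and extend it by zero. Moreover, $B_{S\cup S'}\subseteq B_S\cap B_{S'}$, so $\bigcap_SB_S\ne\emptyset$. Each constraint defining $\Phi(\R)$ involves finitely many payoffs, and $B\subseteq Q$ by Step 1. Hence $B=\bigcap_SB_S$.

\smallskip
\noindent\emph{Step 4: A common eigenvector of all rescalings.}
For $s>0$, define $(\sigma_s\phi)_i(x):=\phi_i(sx)$. These maps are linear, continuous, and invertible, and they commute. By (A2), they preserve $\Phi(\R)$. By Step 1, $N(\sigma_s\phi)>0$ for $\phi\in B$. For a finite set $F\subset(0,\infty)$, define the closed set
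\[
\mathcal E_F:=\{\phi\in B:\ \sigma_s\phi=N(\sigma_s\phi)\,\phi\ \text{ for all }s\in F\}.
\]
We show by induction that it is nonempty. We have $\mathcal E_\emptyset=B$. Suppose that $\phi^0\in\mathcal E_F$, and let $t>0$. The set
\[
B':=\{\phi\in B:\ \sigma_s\phi=N(\sigma_s\phi^0)\,\phi\ \text{ for all }s\in F\}
\]
is nonempty, convex, and compact. Since the rescalings commute, $\phi\mapsto\sigma_t\phi/N(\sigma_t\phi)$ maps $B'$ continuously into itself. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point \citep[Corollary 17.56]{AB06}. This fixed point belongs to $\mathcal E_{F\cup\{t\}}$, which completes the induction.

By compactness, some $\phi$ belongs to every $\mathcal E_F$. With $\chi(s):=N(\sigma_s\phi)=\sum_i\phi_i(s)>0$, it satisfies
\begin{equation}\label{EqEigen}
\phi_i(sx)=\chi(s)\,\phi_i(x)\qquad\text{for all $i$, $s>0$, and }x\in\R.
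\end{equation}

\smallskip
\noindent\emph{Step 5: The eigenvector consists of powers.}
By \eqref{EqEigen}, $\chi(st)=\chi(s)\chi(t)$. For $s\le1$ and $j\neq i$, \eqref{S2} gives $\phi_i(s)\le-\phi_j(-1)$, so $\chi$ is bounded on $(0,1]$. Since $\chi(s^k)=\chi(s)^k$, it follows that $\chi\le1$ on $(0,1]$. Thus $\chi$ is multiplicative and nondecreasing, and so $\chi(s)=s^r$ for some $r\ge0$.

Put $a_i:=\phi_i(1)$ and $b_i:=-\phi_i(-1)$. Then $\phi_i(x)=a_ix^r$ and $\phi_i(-x)=-b_ix^r$ for $x>0$. By \eqref{EqBound}, $0\le a_i\le b_j\le C(1)a_j$ for $i\ne j$. As $\sum_ia_i=1$, all $a_j$ and $b_j$ are positive. Finally, if $r=0$, then (A4) and \eqref{S1} would give $pa_i\ge(1-p)b_i$ for every $p\in(0,1)$, which is impossible. Hence $r>0$.\qed

\medskip
\noindent\textbf{Proof of Proposition \ref{PropK}:}
For $p\in(0,1)$, let $\mathcal Z_p$ be the set of bounded nonzero $Z\ge0$ with $\p(Z>0)\le p$, and put
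\[
G(p):=\sup_{Z\in\mathcal Z_p}\frac{\Lambda_T(Z)}{\|Z\|_r},\qquad
L(p):=\sup_{Z\in\mathcal Z_p}\frac{\|Z\|_r}{\Lambda_{\tT}(Z)}.
\]
Both functions are nondecreasing, with values in $(0,\infty]$. We claim that
\begin{equation}\label{EqGL}
K_T(r)=\sup_{0<p<1}G(p)\,L(1-p).
\end{equation}
If $V_T(Y)>0$ and $Y^-\ne0$, then $p:=\p(Y>0)\in(0,1)$ and
\[
\|Y^-\|_r\le L(1-p)\,\Lambda_{\tT}(Y^-)\le L(1-p)\,\Lambda_T(Y^+)\le L(1-p)\,G(p)\,\|Y^+\|_r.
\]
Conversely, the laws of any $Z_1\in\mathcal Z_p$ and $Z_2\in\mathcal Z_{1-p}$ can be realized with disjoint supports. Then $V_T(Z_1-tZ_2)>0$ for $0<t<\Lambda_T(Z_1)/\Lambda_{\tT}(Z_2)$. This proves \eqref{EqGL}.

We now compute $G$ and $L$. Write $Z=\int_0^\infty\mathbf 1_{\{Z>y\}}\dd y$. Minkowski's inequality gives $\|Z\|_r\le\int_0^\infty\p(Z>y)^{1/r}\dd y$ for $r\ge1$, and the reverse inequality holds for $r\le1$. Both are equalities for indicators. Therefore,
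\begin{equation}\label{EqInd}
L(q)=\sup_{0<s\le q}\frac{s^{1/r}}{\tT(s)}\quad(r\ge1),\qquad
G(p)=\sup_{0<s\le p}\frac{T(s)}{s^{1/r}}\quad(r\le1).
\end{equation}

For the remaining cases, let $z$ be the nonincreasing rearrangement of $Z$ on $(0,1)$. Since $T\le\hT_p$ and $\tT\ge\delta_q$, Fubini's theorem gives
\begin{equation}\label{EqEnv}
\Lambda_T(Z)\le\int_0^pz\,\hT_p'\dd t\quad(Z\in\mathcal Z_p),\qquad
\Lambda_{\tT}(Z)\ge\int_0^qz\,\delta_q'\dd t\quad(Z\in\mathcal Z_q).
\end{equation}
Each is an equality if $z$ is a function of the derivative of the envelope. Indeed, $z$ is then constant on every open interval on which the envelope differs from the original function, so $\p(Z>y)$ never lies in such an interval.

Let $r>1$. By \eqref{EqEnv} and H\"older's inequality, $G(p)\le(\int_0^p(\hT_p')^m)^{1/m}$. For $k\geq 1$, take $z=\min\{\hT_p',k\}^{m-1}$ on $(0,p)$, and put $J_k:=\int_0^p\min\{\hT_p',k\}^m$. Then $\Lambda_T(Z)\ge J_k$ and $\|Z\|_r=J_k^{1/r}$, so $G(p)\ge J_k^{1/m}$. Letting $k\to\infty$, we obtain
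\begin{equation}\label{EqG}
G(p)=\Big(\int_0^p(\hT_p')^m\dd t\Big)^{1/m}\qquad(r>1).
\end{equation}

Let $r<1$. When $\int_0^q(\delta_q')^{-m}$ is finite, H\"older's inequality gives
\begin{equation}\label{EqHolder}
\int_0^qz^r\dd t\le\Big(\int_0^qz\,\delta_q'\dd t\Big)^r\Big(\int_{\{z>0\}}(\delta_q')^{-m}\dd t\Big)^{1-r}.
\end{equation}
So $L(q)\le(\int_0^q(\delta_q')^{-m})^{1/m}$ in all cases. Take $z=\max\{\delta_q',1/k\}^{-m-1}$ on $(0,q)$, and put $J_k:=\int_0^q\max\{\delta_q',1/k\}^{-m}$. Then $\Lambda_{\tT}(Z)\le J_k$ and $\|Z\|_r=J_k^{1/r}$, so $L(q)\ge J_k^{1/m}$. Hence
\begin{equation}\label{EqL}
L(q)=\Big(\int_0^q(\delta_q')^{-m}\dd t\Big)^{1/m}\qquad(r<1).
\end{equation}

Substitute \eqref{EqInd}, \eqref{EqG}, and \eqref{EqL} into \eqref{EqGL}. For $r=1$, this is the stated formula. For $r>1$, monotonicity of $G$ allows us to take $p=1-s$ in the double supremum. For $r<1$, monotonicity of $L$ allows us to take $p=s$.\qed

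\medskip
\noindent\textbf{Proof of Lemma \ref{LemAgg}:}
Put $k_i:=(1-\tau)K_i(r)$. Since $h(Y)^+=(1-\tau)Y^+$ and $h(Y)^-=Y^-$, condition \eqref{S1} is equivalent to $a_i\ge k_i^rb_i$. So all $k_i$ must be finite. Lowering $a_i$ preserves \eqref{S2}, and we may therefore take $a_i=k_i^rb_i$.

By monotonicity and homogeneity of the $\phi_i$, it suffices to check \eqref{S2} when total gains and total losses both equal one. Thus \eqref{S2} holds if and only if, for every nonempty proper subset $I$ of agents,
\begin{equation}\label{EqWL}
\max_y\sum_{i\in I}a_iy_i^r\ \le\ \min_y\sum_{j\notin I}b_jy_j^r,
\end{equation}
where $y$ ranges over the probability vectors on $I$ and on its complement, respectively.

If $r>1$, put $t_j:=b_j^{-1/(r-1)}$. The left side of \eqref{EqWL} is $\max_{i\in I}a_i$, and by H\"older's inequality the right side is $(\sum_{j\notin I}t_j)^{1-r}$. So only the sets $I=\{i\}$ matter, and $a_i=k_i^rt_i^{1-r}$. If $r<1$, put $t_j:=a_j^{1/(1-r)}$. The left side is $(\sum_{i\in I}t_i)^{1-r}$ and the right side is $\min_{j\notin I}b_j$. So only the complements of singletons $\{i\}$ matter, and $b_i=k_i^{-r}t_i^{1-r}$. In both cases, \eqref{S2} becomes
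\[
k_i^m\sum_{j\ne i}t_j\le t_i\qquad\text{for all }i,
\]
and $t$ can be any positive vector. With the normalization $\sum_jt_j=1$, these inequalities read $t_i\ge k_i^m/(1+k_i^m)$. They have a solution if and only if $\sum_ik_i^m/(1+k_i^m)\le1$. By \eqref{EqGamma}, this means $(1-\tau)\Gamma(r)\le1$.

If $r=1$, then \eqref{EqWL} says that $k_ib_i\le b_j$ for all $i\ne j$, which implies $k_ik_j\le1$. Conversely, suppose that $k_ik_j\le1$ for all $i\neq j$, and label the agents so that $k_1$ is largest. Then $b_1=1$ and $b_j=\max\{k_1,1\}$ for $j\ge2$ is a solution.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{ThMain}:}
The implications $(1)\Rightarrow(2)$ and $(3)\Rightarrow(4)$ are immediate. Lemmas \ref{LemShadow} and \ref{LemAgg} give $(2)\Rightarrow(3)\Rightarrow(1)$. To prove $(4)\Rightarrow(2)$, suppose that a speculative trade exists at the rate $\tau$. By (F2), its finitely many conditional laws belong to the sets $\cA_i$. They still do so at a slightly higher rate $\tau'$, and Lemma \ref{LemMix} gives a speculative trade at $\tau'$. But (4) implies $(1-\tau')\Gamma^*<1$, so (3) holds at $\tau'$. This is a contradiction.\qed

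\section{Proofs for Section \ref{SecCS}}\label{AppB}

\noindent\textbf{Verification of \eqref{EqSym}:}
If uninformed agents accept a nonzero bet, then $\sum_iV_{T_i}(Y_i)>0$ by (F2). Conversely, if this sum is positive, constant zero-sum transfers make each term positive, and (F1) gives a nonzero acceptable bet. For $n=2$, the sum equals $\int_\R(T_1-\tT_2)(\p(Y_1>y))\dd y$. This is nonpositive for every $Y_1$ if and only if $T_1\le\tT_2$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{LemTail}:}
(1) If $Z\geq 0$ and $\|Z\|_r=1$, then $\p(Z>y)\le y^{-r}$. Hence $G\le1+\int_1^\infty T(y^{-r})\dd y$. If $\Lambda_{\tT}(Z)=1$, then $z(t)\tT(t)\le1$ for all $t$. Hence $L^r\le\int_0^1\tT^{-r}\dd t$. Now apply \eqref{EqGL}.

(2) By \eqref{EqGL}, $G(1/2)$ and $L(1/2)$ are finite. Testing them on indicators gives the two $O$-estimates. If $r>1$, then for $p\le1/2$,
\[
T(p)\le\hT_{1/2}(p)\le p^{1/r}\Big(\int_0^p(\hT_{1/2}')^m\dd t\Big)^{1/m}.
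\]
If $r<1$, then \eqref{EqHolder} with $q=1/2$ and $z=\mathbf 1_{(0,p)}$ gives
\[
p^{1/r}\le\tT(p)\Big(\int_0^p(\delta_{1/2}')^{-m}\dd t\Big)^{1/m}.
\]
By \eqref{EqG} and \eqref{EqL}, the integrands are integrable, so the integrals tend to zero with $p$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{CorBal}:}
If $K_1(r)<\infty$ for some $r\ne1$, then $T_1(p)=o(\tT_1(p))$ by Lemma \ref{LemTail}(2), and $T_1$ is not balanced. Hence $\Gamma^*=\Gamma(1)$.

For (1), note that $K_T(1)\le1$ if and only if $T(p)\le p$ for all $p$. Indeed, the latter implies $\tT(q)\ge q$ for all $q$, so that $K_T(1)\le 1$ by Proposition \ref{PropK}. If instead $T(p)>p$, then $q=1-p$ gives $K_T(1)>1$. In either of the two cases in (1), $\Gamma(1)\le1$ holds if and only if all $K_i(1)\le1$. For (2), take $q=1/2$ in Proposition \ref{PropK} to obtain $K_1(1)=\infty$, and apply Theorem \ref{ThMain}.\qed

\medskip
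\noindent\textbf{Computation for Example \ref{ExImmune}:}
Let $r=2$ and $Z\in\mathcal Z_p$ with $\|Z\|_2=1$. We bound $\Lambda_T(Z)$ term by term. For $t\mapsto t^{3/4}$, the Cauchy--Schwarz inequality gives the bound $\|\frac34t^{-1/4}\|_{L^2(0,1)}=3/(2\sqrt2)$. The convex function $T_0(t):=1-(1-t)^{1/4}$ lies below $tT_0(p)/p$ on $[0,p]$, and $EZ\le\sqrt p$. So $\Lambda_{T_0}(Z)\le T_0(p)/\sqrt p$. Writing $1-p=y^4$, we obtain
\[
G(p)\le\frac15\cdot\frac3{2\sqrt2}+\frac45\cdot\frac{1-y}{\sqrt{1-y^4}}\le\frac15\cdot\frac3{2\sqrt2}+\frac45\sqrt{1-y}.
\]
Since $\tT(s)\ge\frac45s^{1/4}$, \eqref{EqInd} gives $L(1-p)\le\frac54y$. By \eqref{EqGL},
\[
K_T(2)\le\frac3{8\sqrt2}+\max_{0\le y\le1}y\sqrt{1-y}=\frac3{8\sqrt2}+\frac2{3\sqrt3}<0.651 .
\]
This is less than $2/3$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{CorPower}:}
Put $\alpha:=\min_i\alpha_i$ and $\beta:=\max_i\beta_i$. If $\beta<\alpha$, then Lemma \ref{LemTail}(1) gives $\Gamma(r)<\infty$ whenever $\beta<1/r<\alpha$. If $\beta=\alpha=1$, then $\Gamma(1)<\infty$ by Proposition \ref{PropK}. Conversely, if $\Gamma(r)<\infty$, then Lemma \ref{LemTail}(2) gives $\beta\le1/r\le\alpha$, and one of these inequalities is strict unless $r=1$.\qed

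\medskip
\noindent\textbf{Proof of Proposition \ref{PropEvery}:}
Fix $a>\max\{1,1/r\}$. Choose a weighting function $R$ such that, for all small $p$,
\[
R(p)=p^{1/r}\big(\ln\tfrac1p\big)^{-a},\qquad\widetilde R(p)=p^{1/r}\big(\ln\tfrac1p\big)^{a}.
\]
This is possible because both expressions are strictly increasing near zero and tend to zero with $p$. By Lemma \ref{LemTail}(1), $K_R(r)<\infty$.

For $\lambda\ge1$, the function $d:=R+\lambda(1-R)$ is nonincreasing, with values in $[1,\lambda]$. Define the weighting function $T:=R/d$, so that $\tT(q)=\lambda\widetilde R(q)/d(1-q)$. Then $T\asymp R$ and $\tT\asymp\widetilde R$. By Lemma \ref{LemTail}(2), $K_T(\rho)=\infty$ for $\rho\ne r$.

Let $Y$ be bounded and put $p:=\p(Y>0)$. We have $T\le R/d(p)$ on $[0,p]$ and $\tT\ge\lambda\widetilde R/d(p)$ on $[0,1-p]$. So $V_T(Y)>0$ implies $V_R(Y^+-\lambda Y^-)>0$. It follows that $K_T(r)\le K_R(r)/\lambda$. For large $\lambda$, Corollary \ref{CorSpecial}(2) gives the no-trade property.\qed

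\medskip
\noindent\textbf{Proof of Proposition \ref{PropHet}:}
By Lemma \ref{LemShadow}, it suffices to determine when shadow utilities of exponent $r$ exist. As in the proof of Lemma \ref{LemAgg}, both $K_i(r)$ must be finite, and we may take $a_i=K_i(r)^rb_i$. Condition \eqref{S2} says that $a_1\p_1(A)\le b_2\p_2(A)$ and $a_2\p_2(A)\le b_1\p_1(A)$ for all $A$. With $\ell:=\mathrm d\p_1/\mathrm d\p_2$, this reads
\[
K_1(r)^r\esssup\ell\ \le\ b_2/b_1\ \le\ K_2(r)^{-r}\essinf\ell .
\]
Such $b_1,b_2>0$ exist if and only if $K_1(r)^rK_2(r)^rD\le1$.\qed

\section{Proofs for Section \ref{SecPolicy}}

\noindent\textbf{Proof of Proposition \ref{PropSignals}:}
For $Z\ge0$, put $H(Z):=\int_0^\infty\p(Z>y)^\gamma\dd y$.

(1) Suppose that a nonzero bet is acceptable, and fix $i$. By (F2), the conditional value of $V_{T_i}(h(Y_i))$ is nonnegative on every cell $A$ of agent $i$, and positive on at least one. Multiplying by $\p(A)^\gamma$ and using the bounds on $T_i$ and $\tT_i$, we get
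\[
(1-\tau)\,C^2H(Y_i^+\mathbf 1_A)\ge H(Y_i^-\mathbf 1_A),
\]
with strict inequality for at least one cell. For at most $k$ nonnegative numbers $x_A$, we have $(\sum x_A)^\gamma\le\sum x_A^\gamma\le k^{1-\gamma}(\sum x_A)^\gamma$. Summing over the cells therefore gives
\[
H(Y_i^+)\ge(1-\tau)\,C^2k^{1-\gamma}H(Y_i^+)>H(Y_i^-).
\]
This cannot hold for both agents, since $Y_2=-Y_1$.

(2) For small $\varepsilon>0$, put $x_j:=\varepsilon^{-\gamma j}$. Let $\mu$ give mass $\varepsilon^j$ to each of $x_j$ and $-x_j$, for $j=1,\dots,k$, and the remaining mass to $0$. Let $\mu_j$ agree with $\mu$ on $(0,\infty)$, give mass $k\varepsilon^j$ to $-x_j$, and give the remaining mass to $0$. Then $\mu=\frac1k\sum_j\mu_j$. If $Z\sim\mu_j$, then
\[
H(Z^+)\ge\sum_{l=1}^k(x_l-x_{l-1})\,\varepsilon^{\gamma l}=k(1-\varepsilon^\gamma),\qquad H(Z^-)=k^\gamma.
\]
Hence $V_{T_i}(h(Z))\ge(1-\tau)C^{-1}k(1-\varepsilon^\gamma)-Ck^\gamma$, which is positive for small $\varepsilon$. So every $\mu_j$ belongs to $\cA_1\cap\cA_2$. Since $\mu$ is symmetric, Lemma \ref{LemMix} applies to $(Y,-Y)$ with $Y\sim\mu$.\qed

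\medskip
\noindent\textbf{Proof of Proposition \ref{PropNudge}:}
(1) We have $V_{T_i^f}(Y_i)=(1-f)V_{T_i}(Y_i)+f\,EY_i$, and $\sum_iEY_i=0$ for every bet. So \eqref{EqSym} is preserved.

(2) Write $K_i^f:=K_{T_i^f}$. Two-outcome gambles that lose with probability $s$ show that
\begin{equation}\label{EqBinary}
K_i^f(r)\ \ge\ \frac{T_i^f(1-s)}{\tT_i^f(s)}\Big(\frac s{1-s}\Big)^{1/r}\qquad\text{for all }s\in(0,1).
\end{equation}
Taking $s=1/2$ gives $K_2^f(r)\ge f/2$ for every $r$. If $K_1^f(r)<\infty$, then $1/r\le\gamma$ by Lemma \ref{LemTail}(2). In that case, take $s=1-f$ in \eqref{EqBinary}. Since $T_1^f(f)\ge f^2$, $\tT_1^f(s)\le2s$, and $(s/(1-s))^{1/r}\ge s^\gamma$, we obtain
\[
K_1^f(r)\ge\tfrac12f^2(1-f)^{\gamma-1}.
\]
This bound therefore holds for every $r$.

Finally, $\Gamma(r)\ge\sqrt{K_1(r)K_2(r)}$ in any economy. For $r=1$, this follows from the definition. For $r\neq1$, the first two terms of \eqref{EqGamma} already sum to one when $\Gamma(r)$ is replaced by $\sqrt{K_1(r)K_2(r)}$. The stated bound follows. It tends to infinity as $f\uparrow1$, and Theorem \ref{ThMain} gives the last claim.\qed

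\end{document}
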